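# Global Linear Convergence of Hybrid Proximal Gradient Methods for $\ell_p$-Regularized Least Squares with an Arbitrary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $F(x)=\frac12\|Ax-b\|^2+\mu\|x\|_p^p$, $0<p<1$, with no assumption on $A$. Convergence rates for this problem are usually expressed through an unknown Kurdyka-Łojasiewicz exponent $\theta$, with desingularizing function $Ct^\theta$. We show that the best exponent valid for all data is $1/4$ at critical points whose Hessian on the support is positive semidefinite, and that no positive exponent is valid at all critical points for all data. We then give a hybrid accelerated proximal gradient method whose rate does not depend on this exponent. For all data and every starting point it converges R-linearly, and it reduces the normalized proximal gradient residual to $\varepsilon$ with $O(N^{1/p+3/4}\log(2N)\log(2/\varepsilon))$ products with $A$ and $A^T$. Here $N$ is the normalized initial objective value, and the constant depends only on $p$ and the normalized stepsize. If one eigenvector of a matrix of order at most $N$ is also computed in each outer iteration, the limit is a strict local minimizer.

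**Keywords** accelerated proximal gradient method, $\ell_p$ regularization, Kurdyka-Łojasiewicz exponent, linear convergence

**Mathematics Subject Classification** 90C26 · 65K10 · 90C60 · 94A12

## 1 Introduction

Proximal gradient methods minimize the sum of a smooth function $f$ and a nonsmooth function $g$ through the map
$$T(y)\in\operatorname{prox}_{\lambda g}\big(y-\lambda\nabla f(y)\big).\tag{1}$$
Their inertial variants apply $T$ at an extrapolated point $x_k+\alpha_k(x_k-x_{k-1})$. For convex problems this gives explicit accelerated rates [3].

For nonconvex problems, Li and Lin [13] safeguard the inertial step by a test on function values. Wang and Liu [17] proposed a simpler method, Hybrid_PG, which uses the nonmonotone reference value of Zhang and Hager [21]. Following the Kurdyka-Łojasiewicz (KŁ) approach [1, 2], they show that the function values converge linearly if the exponent $\theta$ is at least $1/2$, and at the rate $O(k^{-1/(1-2\theta)})$ otherwise. They obtain convergence of the iterates for $\theta>1/4$; see [16] for a general theory of such nonmonotone methods. These rates depend on an exponent that the user does not know, and their constants depend on the limit.

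In this paper we study the first test model of [17],
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad g(x)=\mu\sum_{i=1}^n|x_i|^p,$$
where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\mu>0$ and $0<p<1$. The case $p=1/2$ is the $L_{1/2}$ regularization of [18]. Global minimization of (P) is strongly NP-hard [9].

Least squares with a piecewise quadratic penalty such as SCAD has exponent $1/2$ [12], but that argument does not cover (P). Eventual linear convergence for (P) is known under conditions on the limit or on the matrix [7, 11, 20]. The closest work is that of Hu, Li, Meng and Yang [11]. They show that every local minimizer has quadratic growth, with a constant depending on the minimizer, and deduce linear convergence when the limit is a local minimizer.

The worst-case bounds in [4, 5, 10] hold for every matrix, and for more general losses. For their respective stationarity measures, they are $O(\varepsilon^{-2})$ for first-order methods [4, 5], $O(\varepsilon^{-3/2})$ for second-order methods [5], and $O(\varepsilon^{-(r+1)/r})$ for methods of odd order $r$ [10]. We ask whether a proximal gradient method can achieve $\log(1/\varepsilon)$ on every instance of (P), with constants known in advance.

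**Our contributions** Let $L\ge\|A\|^2$, $0<\lambda<1/L$ and $\nu=1-\lambda L$. For a starting point $x_0$ put
$$\rho=\big(2\lambda\mu(1-p)\big)^{1/(2-p)},\qquad N=\max\Big\{1,\frac{F(x_0)}{\mu\rho^p}\Big\}.\tag{2}$$
The number $\rho$ is the smallest possible magnitude of a nonzero entry of $T(y)$. The origin is always a local minimizer of (P), so criticality alone is too weak a goal. We use the criterion
$$F(x)\le F(x_0),\qquad \|x-T(x)\|\le\varepsilon\rho,\tag{3}$$
which also constrains the zero entries. We prove three results.

1. The best KŁ exponent valid for all data is $1/4$ at second-order critical points. At general critical points the exponent can be arbitrarily small as the dimension grows (Theorem 3.1).
2. Nevertheless, for all $A$, $b$ and $x_0$, a hybrid accelerated method converges R-linearly and attains (3) after at most
$$C(p,\nu)\,N^{1/p+3/4}\log(2N)\log(2/\varepsilon)$$
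evaluations of $T$. Neither the dimension nor any lower bound on singular values of $A$ appears. A restarted Hybrid_PG with the same additional test needs $O(N^{2/p+1/2}\log(2/\varepsilon))$ evaluations (Theorems 4.2 and 4.3).
3. With one eigenvector computation on the support per outer iteration, the limit is a strict local minimizer. After $O(N\log(2N))$ outer iterations the method also yields a point from which Newton's method converges quadratically to a strict local minimizer (Theorem 4.4).

The additional test uses four long extrapolations on the line through two iterates with the same signs. Either one of them decreases $F$ by a fixed amount, or $F$ is strongly convex between the two iterates with an explicit modulus (Theorem 4.1). The test rests on the negative fourth derivative of $t^p$, whose qualitative use at local minimizers is due to [11]. The idea of running an accelerated method and checking convexity only along the segments used in its proof comes from Carmon, Duchi, Hinder and Sidford [8].

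Our results concern the least squares loss and exact arithmetic. The bounds are polynomial in $N$, not in $\log N$.

Section 2 collects preliminaries and Section 3 determines the KŁ exponents. Section 4 presents the method and its analysis. Section 5 gives examples concerning the need for the test and the dependence on $N$.

## 2 Preliminaries

Throughout, $T$ is a fixed selection in (1). For $x$ with support $S$, the gradient and Hessian of $F$ on the support are
$$G(x)=\big(\nabla_if(x)+\mu p\operatorname{sign}(x_i)|x_i|^{p-1}\big)_{i\in S},\qquad H(x)=A_S^TA_S-\mu p(1-p)\operatorname{diag}(|x_i|^{p-2})_{i\in S}.\tag{4}$$
Vectors in $\mathbb R^S$ are extended by zero. The limiting subdifferential of $|t|^p$ at $0$ is $\mathbb R$, so $\operatorname{dist}(0,\partial F(x))=\|G(x)\|$.

A point is *critical* if $G(x)=0$, and *second-order critical* if also $H(x)\succeq0$. If $G(x)=0$ and $H(x)\succ0$, then $x$ is a strict local minimizer. Indeed, a small perturbation $h$ outside $S$ adds $\mu\|h\|_p^p$ to $g$ and changes $f$ by only $O(\|h\|)$.

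**Definition 2.1** $F$ has *KŁ exponent* $\theta\in(0,1)$ at $\bar x$ if there is $C>0$ such that $(F(x)-F(\bar x))^{1-\theta}\le C\|G(x)\|$ for all $x$ near $\bar x$ with $F(x)>F(\bar x)$.

This is the convention of [17]. Many authors call $1-\theta$ the exponent.

**Lemma 2.1** [14] *Let $\tau=\frac{(2-p)\rho}{2\lambda(1-p)}$. A number $t$ minimizes $\mu|t|^p+\frac1{2\lambda}(t-v)^2$ if and only if either $t=0$ and $|v|\le\lambda\tau$, or $|t|\ge\rho$ and $v=t+\lambda\mu p\operatorname{sign}(t)|t|^{p-1}$.*

Call $x$ *admissible* if $F(x)\le F(x_0)$ and every nonzero entry of $x$ has magnitude at least $\rho$. Then $\sum_i(|x_i|/\rho)^p\le N$, so $x$ has at most $N$ nonzero entries. Two admissible points with different sign vectors in $\{-1,0,1\}^n$ are at distance at least $\rho$.

Put $M=I-\lambda A^TA$, so that $\nu I\preceq M\preceq I$. Write $\langle u,v\rangle_M=\langle u,Mv\rangle$, with norm $\|\cdot\|_M$.

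**Lemma 2.2** *Let $z=T(y)$. For every $u\in\mathbb R^n$,*
$$F(z)+\tfrac1{2\lambda}\|z-y\|_M^2\le F(u)+\tfrac1{2\lambda}\|u-y\|_M^2.\tag{5}$$
*Moreover,*
$$\lambda G(z)=M(y-z)\ \text{ on }\operatorname{supp}z,\qquad \lambda\|G(z)\|\le\|y-z\|_M.\tag{6}$$
*If $x$ is admissible and $\operatorname{sign}T(x)=\operatorname{sign}x$, then*
$$\lambda\|G(x)\|\le\|x-T(x)\|\le2\lambda\|G(x)\|.\tag{7}$$

*Proof* Since $f$ is quadratic, $T(y)$ minimizes $F+\frac1{2\lambda}\|\cdot-y\|_M^2$. This gives (5). Differentiating on the support and using $M^2\preceq M$ gives (6).

For (7), let $\psi(t)=\mu|t|^p$ and $z=T(x)$. On the support, Lemma 2.1 gives
$$\lambda G_i(x)=x_i-z_i+\lambda\big(\psi'(x_i)-\psi'(z_i)\big).$$
Now use $-p/2\le\lambda\psi''(t)\le0$ for $|t|\ge\rho$. ∎

**Lemma 2.3** *Let $h$ be supported in $S=\operatorname{supp}x$, and suppose that $u_i=h_i/x_i\in[-1,1]$ for $i\in S$. Then*
$$F(x+h)+F(x-h)-2F(x)\le\langle h,H(x)h\rangle-\frac{\mu p(1-p)}6\sum_{i\in S}|x_i|^pu_i^4.\tag{8}$$

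*Proof* All coefficients $\binom p{2j}$ with $j\ge1$ are negative, and $2\binom p4\le-p(1-p)/6$. Hence, for $|u|\le1$,
$$(1+u)^p+(1-u)^p-2\le-p(1-p)u^2-\tfrac16p(1-p)u^4 .$$
Multiply by $\mu|x_i|^p$, sum over $S$, and add $f(x+h)+f(x-h)-2f(x)=\|Ah\|^2$. ∎

**Lemma 2.4** [6] *If $\phi$ is real analytic near $0$ and $\phi(0)=0$, then $|\phi(h)|\le2\|h\|\|\nabla\phi(h)\|$ for all small $h$.*

## 3 The Kurdyka-Łojasiewicz exponents of problem (P)

Part (1) of the following theorem is due to [11] and is included for comparison.

**Theorem 3.1** *Fix $p\in(0,1)$ and $\mu>0$.*

*(1) At every local minimizer, $H\succ0$ and $F$ has exponent $1/2$.*

*(2) At every second-order critical point, $F$ has exponent $1/4$. For each $\theta>1/4$ there are data $(A,b)$ and a second-order critical point at which $F$ does not have exponent $\theta$.*

*(3) For each even $k\ge2$ there are an invertible matrix $A$ of order at most $k(k+1)$, a vector $b$, and a critical point at which $F$ has no exponent larger than $1/(k+1)$.*

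*Proof* Let $\bar x$ be critical with support $S$. If $x\to\bar x$ and $x$ has a nonzero entry outside $S$, then $\|G(x)\|\to\infty$. So it suffices to study the analytic function $\phi(h)=F(\bar x+h)-F(\bar x)$ for small $h\in\mathbb R^S$.

(1) At a local minimizer, (8) excludes every $h\neq0$ with $\langle h,H(\bar x)h\rangle\le0$. Thus $\phi$ is strongly convex near $0$, and $\phi\le C\|\nabla\phi\|^2$ there.

(2) Expand
$$\phi(h)=\tfrac12\langle h,H(\bar x)h\rangle+C_3(h)-C_4(h)+O(\|h\|^5).$$
Here $C_3$ is a cubic form, and $C_4(h)=-\mu\binom p4\sum_{i\in S}|\bar x_i|^{p-4}h_i^4$ is positive definite. By Euler's identity, for some $c>0$ and all small $h$,
$$3\phi(h)-\langle\nabla\phi(h),h\rangle=\tfrac12\langle h,H(\bar x)h\rangle+C_4(h)+O(\|h\|^5)\ge c\|h\|^4 .$$
By Lemma 2.4 the left side is at most $7\|h\|\|\nabla\phi(h)\|$. Hence $\|\nabla\phi(h)\|\ge c\|h\|^3/7$. A second use of Lemma 2.4 gives $|\phi(h)|\le C\|\nabla\phi(h)\|^{4/3}$, which is the exponent $1/4$.

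The examples for (2) and (3) are constructed in Appendices A and B. ∎

**Remark.** In the rate $O(k^{-1/(1-2\theta)})$, the value $\theta=1/4$ gives $O(k^{-2})$. It is also exactly the endpoint excluded in [17, Theorem 4.4]. By (3), no value of $\theta$ can be inserted in these rates for all instances of (P).

## 4 A hybrid proximal gradient method with long extrapolation

Put
$$\kappa=\frac{24}pN^{2/p-1/2},\qquad\sigma=\frac1{\lambda\kappa},\qquad\omega_0=\frac{\nu p\rho^2}{48\lambda},\tag{9}$$
and fix $\omega\in(0,\omega_0]$. The algorithms use $\omega$, but not $\kappa$ or $\sigma$.

For $h\ne0$ supported in $\operatorname{supp}x$, let $P(x,h)$ consist of the two points
$$x\pm\frac{h}{\max_{i\in\operatorname{supp}x}|h_i/x_i|}.$$
For $x\neq z$ with the same signs, let $\mathcal P(x,z)=P(x,z-x)\cup P(z,z-x)$, and let $\mathcal P(x,x)=\emptyset$.

These points are extrapolations $z+\alpha(z-x)$ in which $\alpha$ may be large or negative. Once $Ax$ and $Az$ are known, evaluating $F$ on $\mathcal P(x,z)$ costs $O(m+n)$ operations and no matrix product.

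**Theorem 4.1** *Let $x$ be admissible.*

*(1) If $F>F(x)-\omega$ on $P(x,h)$, then $\langle h,H(x)h\rangle\ge\sigma\|h\|^2$.*

*(2) Let $z$ be admissible with the same signs as $x$, and suppose that $F>\max\{F(x),F(z)\}-\omega$ on $\mathcal P(x,z)$. Then*
$$F(z)\ge F(x)+\langle G(x),z-x\rangle+\tfrac\sigma2\|z-x\|^2,\tag{10}$$
*and the same holds with $x$ and $z$ exchanged. If also $F(z)\le F(x)$, then*
$$F(x)-F(z)\le\tfrac12\lambda\kappa\|G(x)\|^2,\qquad\|z-x\|\le2\lambda\kappa\|G(x)\|.\tag{11}$$

*Proof* (1) All sums are over the support of $x$. Rescale $h$ so that $u_i=h_i/x_i$ satisfies $\max_i|u_i|=1$. Put $\xi_i=|x_i|/\rho\ge1$ and $\Sigma=\sum\xi_i^pu_i^4$. Then $\Sigma\ge1$. Since $\mu(1-p)\rho^p=\rho^2/(2\lambda)$, inequality (8) yields
$$\langle h,H(x)h\rangle\ge\frac{p\rho^2}{12\lambda}\Sigma-2\omega\ge\frac{p\rho^2}{24\lambda}\Sigma .$$
By the Cauchy-Schwarz inequality and $\sum\xi_i^{4-p}\le(\sum\xi_i^p)^{(4-p)/p}$,
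$$\|h\|^2=\rho^2\sum\xi_i^2u_i^2\le\rho^2\,\Sigma^{1/2}\Big(\sum\xi_i^{4-p}\Big)^{1/2}\le\rho^2\,\Sigma\,N^{2/p-1/2}.$$
The two estimates prove (1).

(2) Let $h=z-x\ne0$ and $\phi(t)=F(x+th)$. The function
$$\phi''(t)=\|Ah\|^2-\mu p(1-p)\sum|x_i+th_i|^{p-2}h_i^2$$
is concave on $[0,1]$, because no entry changes sign and $s^{p-2}$ is convex for $s>0$. By (1), it is at least $\sigma\|h\|^2$ at both endpoints, hence on all of $[0,1]$. This gives (10) in both directions. Finally, (11) follows from
$$0\le F(x)-F(z)\le\|G(x)\|\|h\|-\tfrac\sigma2\|h\|^2.\qquad∎$$

Let $x$ be the current outer iterate. To *test* a point $u$ means to check whether
$$F(u)\le F(x)-\omega.\tag{12}$$
An *inner solver*, started at an admissible $x$, tests finitely many points, beginning with $T(x)$. It stops as soon as a test succeeds. If no test succeeds, it must return an admissible $z$ such that all points of $\mathcal P(x,z)$ have been tested and
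$$\operatorname{sign}z=\operatorname{sign}x,\qquad F(z)\le F(x),\qquad\|G(z)\|\le\tfrac12\|G(x)\|.\tag{13}$$
Two inner solvers are given below.

---

**Algorithm 1** Hybrid method with long extrapolation

**Step 0.** Take $x_0\in\mathbb R^n$ and set $x_1=T(x_0)$.

**Step k.** Run an inner solver from $x=x_k$.

- If a tested point $u$ satisfies (12), set $x_{k+1}=T(u)$. This is a *long step*.
- Otherwise set $x_{k+1}=z$. This is a *short step*.

---

By (5), $F(T(u))\le F(u)$ for every $u$. So all $x_k$ with $k\ge1$ are admissible, and $F(x_k)$ is nonincreasing. Put $J=F(x_0)/\omega$. For $\omega=\omega_0$ we have
$$J\le\frac{24N}{\nu p(1-p)}.\tag{14}$$

**Theorem 4.2** *Let $\{x_k\}$ be generated by Algorithm 1.*

*(1) There are at most $J$ long steps. For $0<\varepsilon<1$, at most $(J+1)\log_2(1/\varepsilon)$ short steps start at a point that violates (3).*

*(2) The sequence converges to a point $x^*\in\operatorname{prox}_{\lambda g}(x^*-\lambda\nabla f(x^*))$. If all steps from $k_0$ on are short, then for $k\ge k_0$,*
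$$\|x_k-x^*\|\le\kappa\rho\,2^{-(k-k_0)},\qquad F(x_k)-F(x^*)\le\frac{\kappa\rho^2}{24\lambda}\,4^{-(k-k_0)}.$$

*Proof* (1) A long step decreases $F\ge0$ by at least $\omega$. So there are at most $J$ long steps, and at most $J+1$ maximal runs of short steps.

At a short step the test of $T(x_k)$ has failed. By (5), $\nu\|x_k-T(x_k)\|^2<2\lambda\omega$, so $\|x_k-T(x_k)\|<\rho/4$. Hence $T(x_k)$ has the signs of $x_k$, and (7) applies.

Number the steps of a run by $j=0,1,\dots$. By (7) and (13), the iterate at step $j$ satisfies
$$\lambda\|G(x_k)\|\le2^{-j-2}\rho,\qquad\|x_k-T(x_k)\|\le2^{-j-1}\rho.\tag{15}$$
Thus (3) can fail only if $j+1<\log_2(1/\varepsilon)$.

(2) By (11) and (15), for $k\ge k_0$,
$$\|x_{k+1}-x_k\|\le\tfrac12\kappa\rho\,2^{-(k-k_0)},\qquad F(x_k)-F(x_{k+1})\le\frac{\kappa\rho^2}{32\lambda}\,4^{-(k-k_0)} .$$
Summation gives convergence and both estimates. By (15), $T(x_k)\to x^*$. Since $g$ is continuous, its proximal mapping has closed graph, and the inclusion follows. ∎

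**Remark.** The theorem bounds the number of long steps, not the index of the last one. The count in (1) holds from the first iteration and does not involve $k_0$.

The first inner solver is Hybrid_PG [17] with constant stepsize, with the tests added.

---

**Algorithm 2** Hybrid_PG as inner solver

Take $\delta>0$, $\eta\in[0,1)$ and any $\{\alpha_i\}\subset[0,1)$. Set $z_{-1}=z_0=x$, $c_0=F(x)$, $q_0=1$. For $i=1,2,\dots$:

1. Set $y_i=z_{i-1}+\alpha_{i-1}(z_{i-1}-z_{i-2})$. If $F(T(y_i))>c_{i-1}-\delta\|T(y_i)-z_{i-1}\|^2$, reset $y_i=z_{i-1}$.
2. Set $z_i=T(y_i)$, $q_i=1+\eta q_{i-1}$ and $c_i=(\eta q_{i-1}c_{i-1}+F(z_i))/q_i$.
3. Test $z_i$, and then the points of $\mathcal P(x,z_i)$.
4. If $\|G(z_i)\|\le\frac12\|G(x)\|$, return $z=z_i$.

---

**Lemma 4.1** *Let $\omega\le\min\{\omega_0,\delta\rho^2\}$, $\delta_1=\min\{\delta,\nu/(2\lambda)\}$ and $\delta_0=(1-\eta)\delta_1$. Then Algorithm 2 is an inner solver, and it stops within $\lceil8\kappa/(\lambda\delta_0)\rceil$ iterations.*

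*Proof* Write $d_i=z_i-z_{i-1}$. Suppose that $F(z_{i-1})\le c_{i-1}$. By the acceptance rule or by (5),
$$F(z_i)\le c_{i-1}-\delta_1\|d_i\|^2.\tag{16}$$
We have $c_i=c_{i-1}-(c_{i-1}-F(z_i))/q_i$ and $1\le q_i\le1/(1-\eta)$. So, as in [17], induction gives
$$F(z_i)\le c_i\le c_{i-1}-\delta_0\|d_i\|^2\le F(x).\tag{17}$$
In particular, every $z_i$ is admissible.

If the signs change at step $i$, then $\|d_i\|\ge\rho$. By (16) and $\omega\le\delta_1\rho^2$, the test of $z_i$ succeeds. Thus $\mathcal P(x,z_i)$ is defined whenever it is needed, and a returned point satisfies (13).

Suppose that $K\ge1$ iterations are completed without stopping. By (6), $\lambda\|G(z_i)\|\le\|d_i\|+\|d_{i-1}\|$. Using (17), and then (11) for the pair $(x,z_K)$, we get
$$\frac{K\lambda^2}4\|G(x)\|^2<\lambda^2\sum_{i=1}^K\|G(z_i)\|^2\le4\sum_{i=1}^K\|d_i\|^2\le\frac4{\delta_0}\big(F(x)-F(z_K)\big)\le\frac{2\lambda\kappa}{\delta_0}\|G(x)\|^2 .$$
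Hence $K<8\kappa/(\lambda\delta_0)$. ∎

The proof of Lemma 4.1 uses only the first inequality of (11), which is of Polyak-Łojasiewicz type. Such an inequality alone does not allow acceleration in general [19]. With (10) we can replace $\kappa$ by $\sqrt\kappa\log\kappa$. We choose the comparison point as in [8], and search for the unknown modulus as in [15].

---

**Algorithm 3** Accelerated inner solver

For $\alpha=\frac12,\frac14,\frac18,\dots$ perform the following round.

1. Set $K=\lceil\alpha^{-1}\ln(20\alpha^{-2})\rceil$ and $z_{-1}=z_0=x$. Set $\beta_i=\frac{1-\alpha}{1+\alpha}$ for $i<K$, and $\beta_K=0$.
2. For $i=0,\dots,K$, compute $y_i=z_i+\beta_i(z_i-z_{i-1})$ and $z_{i+1}=T(y_i)$. Test $z_{i+1}$, and then the points of $\mathcal P(z_i,z_{i+1})$.
3. Set $z=z_{K+1}$, and test the points of $\mathcal P(z_i,z)$ for $0\le i\le K$.
4. If $\|G(z)\|\le\frac12\|G(x)\|$, return $z$.

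---

Each round stores its $O(K)$ iterates and their images under $A$.

**Lemma 4.2** *Algorithm 3 is an inner solver, and it evaluates $T$ at most $4\sqrt{1+\kappa}\,\ln(220(1+\kappa))$ times.*

*Proof* Write $d_i=z_i-z_{i-1}$ and $e_i=y_i-z_{i+1}$.

**Step 1.** We show that, as long as no test succeeds, each $z_i$ is admissible, has the signs of $x$, and satisfies
$$E_i:=F(z_i)+\tfrac1{2\lambda}\|d_i\|_M^2\le F(x).$$
This holds for $i=0$. If it holds for $i$, then (5) with $u=z_i$ gives
$$F(z_{i+1})+\tfrac1{2\lambda}\|e_i\|_M^2\le E_i\le F(x).$$
So $z_{i+1}$ is admissible. If its test fails, both $F(z_i)$ and $F(z_{i+1})$ exceed $F(x)-\omega$. Then $\|d_i\|_M^2$ and $\|e_i\|_M^2$ are less than $2\lambda\omega$. Since $d_{i+1}=\beta_id_i-e_i$,
$$\|d_{i+1}\|^2<8\lambda\omega/\nu<\rho^2,$$
and the signs do not change.

If the tests on $\mathcal P(z_i,z_{i+1})$ also fail, (10) and (6) yield
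$$\lambda\big(F(z_i)-F(z_{i+1})\big)\ge\langle d_{i+1}-\beta_id_i,d_{i+1}\rangle_M\ge\tfrac12\|d_{i+1}\|_M^2-\tfrac12\|d_i\|_M^2 .$$
Hence $E_{i+1}\le E_i$. The algorithm is therefore well defined, and a returned point satisfies (13).

**Step 2.** Consider a round with $\alpha^2\le1/(1+\kappa)$ in which no test succeeds. Let $i<K$ and $u\in\{z_i,z\}$. By (10), (6) and $M\preceq I$,
$$\lambda F(u)\ge\lambda F(z_{i+1})+\langle e_i,u-z_{i+1}\rangle_M+\tfrac1{2\kappa}\|u-z_{i+1}\|_M^2 .$$
We also have $\|u-y_i\|_M^2\le(1+\kappa)\big(\|e_i\|_M^2+\kappa^{-1}\|u-z_{i+1}\|_M^2\big)$. Therefore
$$\lambda F(u)\ge\lambda F(z_{i+1})+\langle e_i,u-y_i\rangle_M+\tfrac12\|e_i\|_M^2+\tfrac{\alpha^2}2\|u-y_i\|_M^2.\tag{18}$$

Define $v_i=z_i+\frac{1-\alpha}\alpha d_i$ and $w_i=(1-\alpha)v_i+\alpha y_i$. From $y_i-z_i=\alpha(v_i-y_i)$ we obtain
$$v_{i+1}=w_i-e_i/\alpha,\qquad\alpha(w_i-z)=(1-\alpha)(y_i-z_i)+\alpha(y_i-z).$$
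Add (18) for $u=z_i$ and $u=z$ with weights $1-\alpha$ and $\alpha$, dropping the last term of the former. This gives
$$\lambda\big(F(z_{i+1})-F(z)\big)\le(1-\alpha)\lambda\big(F(z_i)-F(z)\big)+\alpha\langle e_i,w_i-z\rangle_M-\tfrac12\|e_i\|_M^2-\tfrac{\alpha^3}2\|y_i-z\|_M^2 .$$
By convexity of the squared norm,
$$\tfrac{\alpha^2}2\|v_{i+1}-z\|_M^2\le(1-\alpha)\tfrac{\alpha^2}2\|v_i-z\|_M^2+\tfrac{\alpha^3}2\|y_i-z\|_M^2-\alpha\langle e_i,w_i-z\rangle_M+\tfrac12\|e_i\|_M^2 .$$
The sum of these two inequalities is $\Psi_{i+1}\le(1-\alpha)\Psi_i$, where
$$\Psi_i=\lambda\big(F(z_i)-F(z)\big)+\tfrac{\alpha^2}2\|v_i-z\|_M^2 .$$

**Step 3.** Since $z=T(z_K)$, (5) and (6) give $\Psi_K\ge\frac12\lambda^2\|G(z)\|^2$. By (11) for the pair $(x,z)$,
$$\Psi_0\le\big(\tfrac\kappa2+2\alpha^2\kappa^2\big)\lambda^2\|G(x)\|^2\le\tfrac52\alpha^{-2}\lambda^2\|G(x)\|^2 .$$
Hence $\|G(z)\|^2\le5\alpha^{-2}e^{-\alpha K}\|G(x)\|^2\le\frac14\|G(x)\|^2$, and the algorithm stops in this round.

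Consequently every round performed has $\alpha^{-1}\le2\sqrt{1+\kappa}$. A round uses at most $K+1\le\alpha^{-1}(1+\ln(20\alpha^{-2}))$ evaluations of $T$. Summing over the rounds proves the bound. ∎

**Theorem 4.3** *Let $A$, $b$ and $x_0$ be arbitrary, and let $0<\varepsilon<1$.*

*(1) Algorithm 1 with inner solver Algorithm 3 and $\omega=\omega_0$ finds a point satisfying (3) after at most*
$$C\,N^{1/p+3/4}\log(2N)\log(2/\varepsilon)$$
*evaluations of $T$, where $C$ depends only on $p$ and $\nu$.*

*(2) With inner solver Algorithm 2 and $\omega=\min\{\omega_0,\delta\rho^2\}$, the bound is $C\,N^{2/p+1/2}\log(2/\varepsilon)$, where $C$ depends only on $p$, $\nu$, $\eta$ and $\lambda\delta$.*

*In both cases the work per evaluation is $O(1)$ products with $A$ and $A^T$, and $O(m+n)$ scalar operations, powers and scalar proximal mappings.*

*Proof* By Theorem 4.2, (3) holds for some $k\le(J+1)\log_2(2/\varepsilon)$. In both cases $J=O(N)$, by (14) and $F(x_0)/(\delta\rho^2)\le N/(2\lambda\delta(1-p))$. Multiply by the bound of Lemma 4.2 or Lemma 4.1, allow one more evaluation for each long step, and use (9). The number of tested points is at most a constant times the number of evaluations. ∎

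The limit in Theorem 4.2 has not been shown to be a local minimizer. One more test ensures this.

**Theorem 4.4** *Suppose that each step of Algorithm 1 with $x_k\ne0$ also tests the points of $P(x_k,h_k)$, where $h_k$ is an eigenvector for the least eigenvalue of $H(x_k)$, a matrix of order at most $N$. Then Theorem 4.2 and the evaluation counts of Theorem 4.3 remain valid, and the following hold.*

*(1) The limit $x^*$ is a strict local minimizer of $F$, and $H(x^*)\succeq\sigma I$.*

*(2) Some step $k\le(J+1)\log_2(64\kappa^2)$ is short and satisfies $\|x_k-T(x_k)\|\le\rho/(32\kappa^2)$. Newton's method for $G=0$ on the support, started at any such $x_k$, converges to a strict local minimizer $\bar x$ with $F(\bar x)\le F(x_0)$. Its error after $j$ steps is at most $\rho\,4^{-2^j}$. The point $\bar x$ is a fixed point of the proximal gradient map with stepsize $\lambda/2$.*

*Proof* Additional tests do not affect the earlier proofs. At every short step, Theorem 4.1(1) now gives $H(x_k)\succeq\sigma I$.

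(1) The signs of $x_k$ are eventually constant, and its nonzero entries have magnitude at least $\rho$. Passing to the limit gives $G(x^*)=0$ and $H(x^*)\succeq\sigma I$.

(2) The index $k$ exists by Theorem 4.2(1). Put $x=x_k$, $S=\operatorname{supp}x$ and $R=\rho/(8\kappa)$. On the ball of radius $R$ about $x$ in $\mathbb R^S$, all entries have magnitude at least $\rho/2$. So $H$ is Lipschitz there with constant
$$\mu p(1-p)(2-p)(\rho/2)^{p-3}\le\frac4{\lambda\rho}=\frac\sigma{2R},$$
and $H\succeq\frac\sigma2I$ on the ball.

Let $\bar x$ minimize $F$ over this ball. Strong convexity and (7) give $\|\bar x-x\|\le2\|G(x)\|/\sigma\le R/2$. Hence $G(\bar x)=0$, and $\bar x$ is a strict local minimizer with $F(\bar x)\le F(x)$.

The Newton errors satisfy $r_{j+1}\le r_j^2/(2R)$ and $r_0\le R/2$. So the Newton iterates stay in the ball, and $r_j\le2R\,4^{-2^j}$.

For the stepsize $\lambda/2$, the thresholds in Lemma 2.1 are
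$$\rho'=2^{-1/(2-p)}\rho<\tfrac34\rho,\qquad\tau'=2^{(1-p)/(2-p)}\tau\ge\tau+\frac{\rho\ln2}{2\lambda}.$$
For $i\in S$ we have $|\bar x_i|\ge\frac34\rho>\rho'$. For $i\notin S$ we have $x_i=T(x)_i=0$, so $|\nabla_if(x)|\le\tau$ and $|\nabla_if(\bar x)|\le\tau+\rho/(4\lambda)<\tau'$. Together with $G(\bar x)=0$, Lemma 2.1 shows that $\bar x$ is a fixed point. ∎

## 5 Examples

**Example 1: sublinear convergence without the tests.** Let $F(x)=\frac12(x-3)^2+4|x|^{1/2}$ and $\lambda<1/4$, so that $\rho<1$. For $x>0$,
$$F'(x)=\frac{(\sqrt x-1)^2(\sqrt x+2)}{\sqrt x}.$$
If $x>1$, Lemma 2.1 shows that $T(x)$ is the solution $t\in(1,x)$ of $t+2\lambda t^{-1/2}=x-\lambda(x-3)$. By (7), $x-T(x)$ is of exact order $(x-1)^2$ near $1$.

Hybrid_PG with $\alpha_k\equiv0$ is the iteration $x_{k+1}=T(x_k)$. From any $x_0>1$ it therefore satisfies $x_k-1=\Theta(1/k)$, and it needs $\Theta(\varepsilon^{-1/2})$ steps to attain (3).

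**Example 2: the modulus $\sigma$.** By (5), a global minimizer is a fixed point of $T$, so it is admissible. Theorem 4.1(1) then shows that every global minimizer satisfies $H\succeq\sigma I$, whatever the matrix $A$.

Take a one-dimensional instance $F$ with a nonzero global minimizer, let $x_0=0$, and keep $\lambda$ fixed. For $t\ge1$, the function $t^pF(x/t)$ is an instance with the same $\mu$ and a smaller matrix. Its $N$ is of order $t^p$, and its curvature at the minimizer is of order $t^{p-2}$. So the exponent $2/p-1/2$ in (9) cannot be lowered below $2/p-1$.

**Example 3: a factor $N$ is necessary.** Consider any method that starts at $0$ and whose queries to $T$, as well as its output, are supported in the union of the supports of earlier values of $T$. The algorithms of Section 4 started at $0$ are of this kind.

Take $\lambda=1/2$ and $\mu=1/(1-p)$, so that $\rho=1$ and $\tau\ge2$. Let $E$ be the adjacency matrix of the path on $n$ vertices. Put $A=(I-E/4)^{1/2}$, $L=3/2$ and $b=A^{-1}c$, where $c_1=\tau+\frac18$ and $c_i=\tau-\frac18$ for $i>1$. Then $N=O(n)$ for fixed $p$.

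The point $z=T(x)$ is obtained by thresholding $v=\frac12(x+Ex/4+c)$ at the level $\tau/2$. If $x$ is supported in $\{1,\dots,j\}$, then $z$ is supported in $\{1,\dots,j+1\}$.

Suppose that $\|x-z\|\le1/20$. If $z$ had a negative entry, the least entry $x_i=-a$ of $x$ would have $a\ge19/20$, and $v_i\le z_i\le-a+\frac1{20}$. This contradicts $v_i\ge-\frac34a+\frac12c_i$. So $z\ge0$, and all entries of $x$ are at least $-1/20$.

It follows that $2v_1-\tau\ge\frac18-\frac1{20}-\frac1{80}>0$, so $z_1\ge1$. If $z_{i-1}\ge1$, then $2v_i-\tau\ge\frac9{40}-\frac1{20}-\frac18>0$, so $z_i\ge1$. Hence $x$ has full support. Attaining (3) with $\varepsilon=1/20$ therefore takes at least $n=\Omega(N)$ evaluations of $T$. We do not determine the optimal power of $N$.

## A Sharpness in Theorem 3.1(2)

Both appendices use the following normal form. Given $B\succ0$ and weights $w_i>0$, set $\bar x_i=(w_i/\mu)^{1/p}$ and $A=B^{1/2}\operatorname{diag}(\bar x)^{-1}$. Since $A$ is invertible, we can choose $b$ so that $G(\bar x)=0$. In the coordinates $x_i=\bar x_i(1+u_i)$, the difference $F(x)-F(\bar x)$ becomes
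$$\Phi(u)=\tfrac12\langle u,Bu\rangle+\sum_iw_i\big((1+u_i)^p-1-pu_i\big),\qquad\nabla\Phi(u)=Bu-\big(w_i\chi(u_i)\big)_i.\tag{19}$$
Here $\chi(t)=p-p(1+t)^{p-1}=\chi_1t+\chi_2t^2+\cdots$, with $\chi_1>0$ and $\chi_2\ne0$. This change of coordinates preserves KŁ exponents.

Fix an integer $r\ge3$ and consider the cubic polynomial
$$Q(\zeta,\gamma)=\zeta_1\zeta_{r-1}+\sum_{j=1}^{r-2}\gamma_j(\zeta_{j+1}-\zeta_1\zeta_j).$$
On the curve $\zeta_j=t^j$, $\gamma_j=-t^{r-1-j}$, we have $Q=t^r$ and $\partial Q/\partial\zeta_1=rt^{r-1}$, and all other partial derivatives vanish. Let $C$ be the cubic form obtained by homogenizing $Q$. At $y=s\,(1,\zeta(t),\gamma(t))$, with $s,t>0$ small,
$$\|y\|\le2s,\qquad C(y)=s^3t^r,\qquad\nabla C(y)=O(s^2t^{r-1}).$$

Write $C(y)=\sum_{i=1}^n\ell_i(y)^3$ with linear forms $\ell_i$. After adding the pairs $\pm y_j$, we may assume that $\ell=(\ell_i)$ is injective. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}\ell)^\perp$. In (19), take $w_i=1$ and $B=\chi_1I+\Pi$. Then
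$$\Phi(u)=\tfrac12\|\Pi u\|^2+a\sum_iu_i^3+O(\|u\|^4),\qquad a=\tbinom p3>0,$$
so $\bar x$ is second-order critical.

Let $\ell(y)^2$ denote the entrywise square, and put $u=\ell(y)-3a\Pi\,\ell(y)^2$. Then
$$\Phi(u)=aC(y)+O(\|y\|^4),\qquad\nabla\Phi(u)=3a(I-\Pi)\ell(y)^2+O(\|y\|^3).$$
We have $\nabla C(y)=3\ell^T(I-\Pi)\ell(y)^2$, and $\ell^T$ is injective on the range of $\ell$. Hence $\nabla\Phi(u)=O(\|\nabla C(y)\|+\|y\|^3)$.

Choose $t=(Ds)^{1/r}$ with a large constant $D$. As $s\downarrow0$, we get $\Phi(u)\ge s^4$ and $\nabla\Phi(u)=O(s^{3-1/r})$. An exponent $\theta$ must therefore satisfy $4(1-\theta)\ge3-1/r$, that is, $\theta\le\frac14+\frac1{4r}$. Since $r$ is arbitrary, the claim follows. ∎

## B Proof of Theorem 3.1(3)

Let $V$ be the algebra of real polynomials in $s$ without constant term, modulo $s^{k+1}$. Identify its elements with their coefficient vectors in $\mathbb R^k$, and write $v\wedge w=vw^T-wv^T$.

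**Step 1.** The matrices $v\wedge v^2$, $v\in V$, span all skew-symmetric $k\times k$ matrices.

To see this, let $\Theta$ be a skew bilinear form on $V$ with $\Theta(v,v^2)=0$ for all $v$. Polarization gives
$$\Theta(v_1,v_2v_3)+\Theta(v_2,v_3v_1)+\Theta(v_3,v_1v_2)=0.$$
Fix $r\ge3$ and put $a_i=\Theta(s^i,s^{r-i})$ for $1\le i<r$. The choice $(v_1,v_2,v_3)=(s,s^i,s^{r-1-i})$ with $1\le i\le r-2$ gives $a_{i+1}=a_1+a_i$. Thus $a_i=ia_1$. Skew symmetry gives $a_{r-1}=-a_1$, so all $a_i$ vanish. Hence $\Theta=0$, which proves the claim.

**Step 2.** Choose $v_1,\dots,v_l$, with $l\le k(k+1)/2$, that span $V$ and for which the matrices $v_j\wedge v_j^2$ span the skew-symmetric matrices. Let $n=2l$. Let the curve $u(s)\in\mathbb R^n$ have the components $\pm tv_j(s)$, taken as polynomials of degree at most $k$, with corresponding weights $1\pm y_j$.

The power series $\chi$ acts on $V$, since $V$ is nilpotent. Expanding it gives
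$$\Omega:=\sum_{i=1}^nw_i\,u_i\wedge\chi(u_i)=t^3(\mathcal L_ty+tR_t).$$
Here $R_t$ is a skew-symmetric matrix that is independent of $y$ and bounded as $t\to0$. The linear maps $\mathcal L_t$ converge to $y\mapsto2\chi_2\sum_jy_j\,v_j\wedge v_j^2$, which is onto the skew-symmetric matrices. So for small $t>0$ we can choose $y=O(t)$ such that all weights are positive and
$$\Omega=t^4\,(s\wedge s^k).\tag{20}$$

**Step 3.** Let $U_r$ and $W_r$ be the coefficients of $s^r$ in $u(s)$ and in $(w_i\chi(u_i(s)))_i$. Then
$$\Omega_{qr}=\langle U_q,W_r\rangle-\langle U_r,W_q\rangle.$$
Put $U=(U_1,\dots,U_{k-1})$, $W=(W_1,\dots,W_{k-1})$ and $\Gamma=U^TW$. By (20), $\Gamma$ is symmetric. Also
$$\Gamma=2\chi_1t^2\sum_j\bar v_j\bar v_j^T+O(t^3),$$
where $\bar v_j$ consists of the first $k-1$ coefficients of $v_j$. Fix $t$ so small that $\Gamma\succ0$.

Let $\Pi$ be the orthogonal projector onto $\ker U^T$, and set $B=W\Gamma^{-1}W^T+\Pi$. Then $BU=W$. If $\langle h,Bh\rangle=0$, then $h=U\xi$ for some $\xi$, and $\Gamma\xi=W^Th=0$. So $B\succ0$, and we may use it in (19).

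Along the curve,
$$\nabla\Phi(u(s))=(BU_k-W_k)s^k+O(s^{k+1}).$$
Since $BU_1=W_1$, (20) gives $\langle BU_k-W_k,U_1\rangle=-\Omega_{1k}=-t^4$. Therefore
$$\Phi(u(s))=-\frac{t^4}{k+1}s^{k+1}+O(s^{k+2}).$$
As $k$ is even, this is positive for small $s<0$. An exponent $\theta$ must satisfy $(k+1)(1-\theta)\ge k$, that is, $\theta\le1/(k+1)$. ∎
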